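# Global delay master stability of inertial oscillator networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delay master stability conditions of Börner et al. decide whether a synchronous state of inertial oscillators survives infinitesimal perturbations in the presence of one processing delay. We show that, for sinusoidal coupling on any connected undirected network, the first linear threshold also governs the nonlinear dynamics. If the largest Laplacian eigenvalue of the unloaded network lies below it, then for every load each solution with bounded phase differences converges to a synchronous state. If the eigenvalue lies above it, some load produces a sustained oscillation. Convergence persists for unequal inertias and for node-dependent shorter delays and stronger damping. The result covers phase delay and frequency delay with stable isolated nodes. It also covers their combination, for a common damping rate and under an explicit bound on the delayed damping.

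---

*Introduction.* Controllers in power grids act on measurements that are slightly out of date. This lag can feed energy into an oscillation, so the usual energy function of the swing equation need not decrease. A linear stability analysis then leaves open whether a large disturbance dies out or ends on a limit cycle or a chaotic attractor.

Börner et al. [1] combined the master stability formalism with the scalar criteria of Bhatt and Hsu [2]. They obtained exact local conditions for oscillators with identical linearizations and a single delay, acting on either the phases or the frequencies. They named non-identical oscillators, multiple delays and combined delays as open problems. For linearized grids with heterogeneous nodes and delays, Pates and Mallada [3] give node-by-node stability tests. Barioni, Montanari and Motter [4] recently extended the linear master stability analysis to transmission delays on a class of degree-heterogeneous networks.

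The nonlinear results known to us are sufficient conditions. Efimov, Schiffer and Ortega [5] treat a delayed pendulum and microgrids that reduce to it. Monshizadeh and Lestas [6] give Popov-like conditions for the stability of a grid equilibrium. The closest method is the frequency-domain theory of pendulum-like systems of Leonov, Smirnova and coworkers [7,8], which builds on work of Popov and Yakubovich. We take from it the idea of adding a slope bound to an energy balance, and with it the form of inequality (6) below.

Here we apply that idea to the gradient of the whole network potential and prove that the resulting bound is exact for the grid models of Ref. [1]. This gives a sharp condition for excluding sustained oscillations of any amplitude, on each given network.

*Main application.* Consider a connected graph with $N\ge2$ nodes, symmetric weights $K_{ij}\ge0$ and inertias $m_i>0$. The inverter model of Ref. [1], with node-dependent parameters, is

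$$m_i(\ddot\varphi_i+\alpha_i\dot\varphi_i)=P_i-\sum_jK_{ij}\sin\big(\varphi_i(t-\tau_i)-\varphi_j(t-\tau_i)\big).\tag{1}$$

We call $P$ the *load* and choose a rotating frame in which $\sum_iP_i=0$. With $M=\operatorname{diag}(m_i)$, define the potential and the effective Laplacian

$$V(\varphi)=-P\cdot\varphi-\sum_{i<j}K_{ij}\cos(\varphi_i-\varphi_j),\qquad \mathcal L(\varphi)=M^{-1/2}\,\nabla^2V(\varphi)\,M^{-1/2}.$$

Synchronous states are the critical points of $V$. Let $\bar\lambda$ be the largest eigenvalue of $\mathcal L(0)$. Since $|\cos|\le1$, we have $\|\mathcal L(\varphi)\|\le\bar\lambda$ for all $\varphi$.

Equation (1) is a special case of

$$m_i\Big(\ddot\varphi_i(t)+\int_{[0,\tau]}\dot\varphi_i(t-s)\,d\mu_i(s)\Big)=-\partial_iV\big(\varphi(t-\tau_i)\big),\tag{2}$$

where $\tau>0$, $\tau_i\in[0,\tau]$, and the $\mu_i$ are finite positive measures. Initial histories lie in $C^1([-\tau,0],\mathbb R^N)$. A solution *converges* if $\varphi(t)$ tends to a synchronous state and $\dot\varphi(t)\to0$.

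We study three classes of Eq. (2).

- **I. Phase delay.** Here $\mu_i=\alpha_i\delta_0$ with $\alpha_i\ge\alpha>0$. This is Eq. (1), and we set $\gamma=0$.
- **II. Frequency delay.** Here $\tau_i=0$ and $\mu_i=\alpha_i\delta_0+\gamma p_i$, where $\alpha_i\ge\alpha$, $0\le\alpha<\gamma$, and each $p_i$ is a probability measure on $[0,\tau]$. This contains decentral smart grid control (DSGC), with or without time averaging [9].
- **III. Combined delay.** Here $\mu_i=\alpha\delta_0+\gamma\delta_{\tau_i}$, where $\alpha\ge0$, $\gamma>0$ and $\gamma\tau(2+\alpha\tau)\le1$.

The *uniform member* of a class has $\alpha_i=\alpha$, together with $\tau_i=\tau$ in classes I and III or $p_i=\delta_\tau$ in class II. Its inertias remain arbitrary.

For classes I and III, let $\omega_c$ be the smallest positive root of $\gamma+\alpha\cos\omega\tau-\omega\sin\omega\tau$, and put

$$\Lambda_c=\omega_c\sqrt{\omega_c^2+\alpha^2-\gamma^2}.\tag{3}$$

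For class II put

$$\Lambda_c=\omega_c(\omega_c-\nu),\qquad \omega_c=\frac{\arccos(-\alpha/\gamma)}{\tau},\qquad \nu=\sqrt{\gamma^2-\alpha^2}.\tag{4}$$

In class II we assume $\omega_c>\nu$, the classical condition for the frequency of an isolated uniform node to be stable. The *global delay master stability function* is

$$\sigma=\bar\lambda-\Lambda_c.$$

**Theorem 1.** *Fix a network and one of the classes I–III.*

*(a) If $\sigma<0$, then for every member and every load, each solution with bounded phase differences converges. If moreover $P=0$, every solution converges.*

*(b) If $\sigma>0$, there is a load for which the uniform member has a nonconstant periodic solution $\varphi:\mathbb R\to\mathbb R^N$.*

*(c) For any member, let $\varphi^*$ be a synchronous state with $\|\mathcal L(\varphi^*)\|<\Lambda_c$. The number of characteristic roots with positive real part equals the number of negative eigenvalues of $\mathcal L(\varphi^*)$. The only root on the imaginary axis is $0$, with multiplicity $\dim\ker\mathcal L(\varphi^*)$.*

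Parts (a) and (b) are the main result. Boundedness cannot be dropped from (a), because loaded grids can slip phases forever even without delay. Part (c) is a linear statement in the spirit of Ref. [3]. In class I with $m_i=1/\tilde\beta$, the threshold (3) is exactly that of Eq. (2) in Ref. [1].

For the four-node star of Ref. [1], $\alpha=0.1\,\mathrm s^{-1}$ and $\bar\lambda=2.24\,\mathrm s^{-2}$. The operating point studied there loses local stability at $\tau\approx45.0$ ms. Part (a) holds for all loads and all node delays up to approximately $44.7$ ms.

*Derivation.* Set $v=M^{1/2}\dot\varphi$ and $u=-M^{-1/2}\nabla V(\varphi)$. Along any solution of Eq. (2),

$$\dot v_i+\int v_i(t-s)\,d\mu_i(s)=u_i(t-\tau_i),\qquad \dot V=-u\cdot v,\qquad \dot u=-\mathcal L(\varphi)v.\tag{5}$$

The first equation is linear and involves one node only. Its transfer function is $1/Q_i$, where

$$Y_i(z)=z+\int e^{-zs}\,d\mu_i(s),\qquad Q_i(z)=e^{z\tau_i}Y_i(z).$$

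We make two assumptions.

*1)* No $Y_i$ has a zero with $\operatorname{Re}z\ge0$.

*2)* There are $\theta,\Lambda>0$ such that, for all nodes and all real $\omega$,

$$\Phi_i(\omega):=\omega^2|Q_i(\mathrm i\omega)|^2+\theta\operatorname{Re}Q_i(\mathrm i\omega)\ \ge\ \Lambda^2.\tag{6}$$

**Theorem 2.** *For any system (2) satisfying 1) and 2), statements (a) and (c) hold with $\Lambda$ in place of $\Lambda_c$. In (a), the condition $\bar\lambda<\Lambda$ may be weakened to $\ell:=\sup_{t\ge0}\|\mathcal L(\varphi(t))\|<\Lambda$ for the solution in question.*

The proof rests on a substitute for energy dissipation. Write $n(t)=\max_{[t-\tau,t]}(|u|+|v|)$.

**Lemma 1.** *Assume 1), 2) and $\|\mathcal L(\varphi(t))\|\le\ell<\Lambda$ for $t\ge0$. Put $\varepsilon=(\Lambda^2-\ell^2)/(2\theta)$. Then for $0\le t_0\le T$,*

$$V(\varphi(T))-\frac{|u(T)|^2}{2\Lambda}+\varepsilon\int_{t_0}^T|v|^2\,dt\ \le\ V(\varphi(t_0))+C\,n(t_0)^2,\tag{7}$$

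*where $C$ depends only on $\ell$, $\theta$, $\Lambda$ and the node parameters.*

*Proof.* Take $t_0=0$, and write $n=n(0)$ and $c=\theta/(2\Lambda)$. Extend $u|_{[0,T]}$ to $\tilde u\in H^1(\mathbb R)$ by $u(0)e^{ct}$ for $t<0$ and by $u(T)e^{-c(t-T)}$ for $t>T$.

By 1), each node equation in (5) has an exponentially decaying fundamental solution [10]. Let $\tilde v$ be the causal response to $\tilde u$. The Fourier transform of $\tilde u_i$ is $Q_i(\mathrm i\omega)$ times that of $\tilde v_i$. Parseval's identity and (6) therefore give

$$\int_{\mathbb R}\big(\theta\,\tilde u\cdot\tilde v+|\dot{\tilde u}|^2-\Lambda^2|\tilde v|^2\big)\,dt\ \ge0.\tag{8}$$

By causality, the part $t<0$ contributes at most $Cn^2$. For $t>T$ we have $\theta\tilde u\cdot\tilde v-\Lambda^2|\tilde v|^2\le c^2|\tilde u|^2$, so that part contributes at most $c|u(T)|^2$.

On $[0,T]$, the difference $w=v-\tilde v$ solves the node equations with a history of size $O(n)$ and a forcing of size $O(n)$ supported in $[0,\tau]$. Hence $|w(t)|\le Cne^{-\delta t}$ for some $\delta>0$. With $\|v\|$ the norm in $L^2(0,T)$, Eq. (5) gives $|\dot u|\le\ell|v|$ and $|u(t)|\le n+\ell\sqrt t\,\|v\|$. Thus

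$$\Big|\int_0^Tu\cdot w\Big|+\Big|\int_0^Tv\cdot w\Big|\le Cn(n+\|v\|).$$

Since $u\cdot v=-\dot V$, inequality (8) becomes

$$0\le\theta\big[V(\varphi(0))-V(\varphi(T))\big]-(\Lambda^2-\ell^2)\|v\|^2+Cn(n+\|v\|)+c|u(T)|^2.$$

Young's inequality absorbs $Cn\|v\|$ and yields (7). ∎

Section I of the Supplemental Information (SI) completes the proof of Theorem 2. To obtain Theorem 1(a,c), we must show that (6) holds with $\Lambda=\Lambda_c$. This follows from convexity in the variable $x=\omega^2$.

For $a\ge0$ and $\omega\ge0$ define

$$h_a(x)=\min_{0\le s\le\tau}\,(a\cos\omega s-\omega\sin\omega s).$$

The angle $\psi(\omega)=\omega\tau+\arg(a+\mathrm i\omega)$ increases for $\omega>0$. Let $\omega_a$ solve $\psi=\pi$, so that $\pi/2\le\omega_a\tau<\pi$.

**Lemma 2.** *The function $h_a$ is convex and $C^1$ on $[0,\infty)$, with $-\tau(2+a\tau)/2\le h_a'<0$. For $\omega\le\omega_a$ the minimum is attained at $s=\tau$, and*

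$$h_a'(x)=-\frac\tau2\Big[(1+a\tau)\frac{\sin\omega\tau}{\omega\tau}+\cos\omega\tau\Big].\tag{9}$$

*Proof.* The minimized expression equals $\sqrt{a^2+x}\,\cos(\omega s+\arg(a+\mathrm i\omega))$. Therefore $h_a=\sqrt{a^2+x}\,\cos(\min\{\psi,\pi\})$.

For $\omega\le\omega_a$, differentiation gives (9). This derivative increases because $\sin y/y$ and $\cos y$ decrease on $[0,\pi]$. For $\omega\ge\omega_a$ we have $h_a=-\sqrt{a^2+x}$, whose derivative is negative and increasing. The two derivatives agree at $\omega_a$ because $\sin\pi=0$. The stated lower bound is $h_a'(0)$. ∎

*Phase delay.* We treat classes I and III together, at first with $\alpha_i=\alpha$. Then $Q_i(z)=(z+\alpha)e^{z\tau_i}+\gamma$. With $b=\alpha^2-\gamma^2$, on the imaginary axis

$$|Q_i|^2=x+b+2\gamma\operatorname{Re}Q_i,\qquad \operatorname{Re}Q_i\ge\gamma+h_\alpha(x).$$

The function $\gamma+h_\alpha$ decreases from $\alpha+\gamma>0$. It is negative at $\omega_\alpha^2$, since $\gamma\tau\le1/2<\omega_\alpha\tau$. Its zero is therefore $x_c=\omega_c^2$, and $\psi(\omega_c)\in[\pi/2,\pi)$. In particular $x_c+b=(x_c+\alpha^2)\sin^2\psi(\omega_c)>0$.

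Put $\kappa=-h_\alpha'(x_c)>0$. Lemma 2 gives $2\gamma\kappa\le1$ and $\operatorname{Re}Q_i\ge-\kappa(x-x_c)$. Choose

$$\theta=\frac{2(1-\gamma\kappa)x_c+b}{\kappa}>0.$$

Then

$$\begin{aligned}\Phi_i&=x(x+b)+(\theta+2\gamma x)\operatorname{Re}Q_i\\&\ge x(x+b)-\kappa(\theta+2\gamma x)(x-x_c)\\&=\Lambda_c^2+(1-2\gamma\kappa)(x-x_c)^2\ \ge\ \Lambda_c^2.\end{aligned}\tag{10}$$

It remains to allow $\alpha_i>\alpha$ in class I. This changes $\Phi_i$ by

$$(\alpha_i-\alpha)\big[(\alpha_i+\alpha)x+\theta\cos\omega\tau_i\big].\tag{11}$$

Here $y=\omega_c\tau\in(0,\pi/2)$ satisfies $y\tan y=\alpha\tau$. From (9) and $\sin y\ge y\cos y$,

$$\frac{\theta\tau^2}{\alpha}=\frac{2y^2(1+\cos^2y)}{\sin y\,(y+\sin y\cos y)}\le\frac{2y}{\sin y}\le\pi.$$

If $\cos\omega\tau_i<0$, then $x>\pi^2/(4\tau^2)$, and so $2\alpha x>\theta$. Hence (11) is nonnegative at every frequency, and (6) holds with $\Lambda=\Lambda_c$.

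*Frequency delay.* In class II put $r_i=\omega\operatorname{Im}Q_i(\mathrm i\omega)$. For any $a>0$, averaging over $p_i$ gives

$$r_i+a\operatorname{Re}Q_i\ \ge\ g(x):=x+a\alpha+\gamma h_a(x).$$

Define $a$ by $1+a\tau=\omega_c(2+\alpha\tau)/\nu$. It is positive because $\omega_c>\nu$.

With $y=\omega_c\tau$ we have $\gamma\cos y=-\alpha$ and $\gamma\sin y=\nu$. Therefore

$$\gamma(a\sin y+\omega_c\cos y)=(2\omega_c-\nu)/\tau>0.$$

This says that $\sin\psi(\omega_c)>0$. As $\psi(\omega_c)<3\pi/2$, it follows that $\omega_c<\omega_a$. Lemma 2 now gives $g(\omega_c^2)=\Lambda_c$ and $g'(\omega_c^2)=0$, so $g\ge\Lambda_c$ by convexity. With $\theta=2a\Lambda_c$,

$$\Phi_i\ge r_i^2+\theta\operatorname{Re}Q_i\ge2\Lambda_c(r_i+a\operatorname{Re}Q_i)-\Lambda_c^2\ge\Lambda_c^2.\tag{12}$$

We have verified assumption 2) in all three classes. For assumption 1), shrink the delays of a node continuously to zero. The node stays in its class, so by (6) no zero of $Y_i$ meets the imaginary axis. Zeros in the right half-plane are uniformly bounded, and at zero delay $Y_i=z+\alpha_i+\gamma$ has none. This proves 1), and Theorem 1(a,c) follows from Theorem 2.

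For the uniform member write $Z(z)=zQ_i(z)$. The formulas above show in each class that

$$Z(\mathrm i\omega_c)=-\Lambda_c,\qquad \operatorname{Im}Z(\mathrm i\omega)\text{ changes sign at }\omega_c.\tag{13}$$

Section II of the SI derives Theorem 1(b) from (13).

As a by-product, consider the DSGC model of Ref. [1] with $\gamma>\alpha$, at a state whose effective Laplacian is positive semidefinite of rank $N-1$, with largest eigenvalue $\lambda_N$. By part (c) and (13), its first stability window ends exactly at

$$\tau_c=\frac{\arccos(-\alpha/\gamma)}{\nu/2+\sqrt{\lambda_N+\nu^2/4}}.$$

This confirms the conjecture of Ref. [1] that $\lambda_N$ determines this window. The later windows found there give no guarantee that is uniform in the load: by part (b), some load sustains an oscillation at those delays.

*Networks.* Further information about the network allows us to exclude phase slips under load, or to identify the limit state.

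**Theorem 3.** *Fix a network and one of the classes I–III.*

*(a) Let $\sigma<0$, and suppose that for $P=0$ there are finitely many synchronous states modulo $2\pi$ and common rotation. Then for each member there is $P_0>0$ such that every solution converges whenever $|P|<P_0$. The finiteness hypothesis holds for Lebesgue-almost all positive weights on any connected graph.*

*(b) Consider the uniform member with $P=0$. Suppose that $\mathcal L$ has a negative eigenvalue at every synchronous state that is not in phase. If $\sigma<0$, a residual set of initial histories converges to an in-phase state. In class I with $\sigma>0$, the histories that converge at all form a meagre set.*

The proof is in Sec. III of the SI. The hypothesis of (b) holds for all weighted trees, where every edge difference at a synchronous state is $0$ or $\pi$. It also holds for unweighted graphs of minimum degree above $3(N-1)/4$ [11]. On these networks, the unloaded uniform inverter model passes directly from generic synchronization to generic nonconvergence at the linear critical delay.

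*Conclusion.* In the three classes studied here, one Laplacian eigenvalue decides whether processing delays can sustain a bounded oscillation under some load. Sharpness refers to the worst load and the worst member of a class, so a particular heterogeneous grid may tolerate more. For other node dynamics of the form (2), Theorem 2 gives a sufficient test.

We have not decided the boundary case $\sigma=0$, nor combined delays with $\gamma\tau(2+\alpha\tau)>1$. Line losses, transmission delays and the frequency-dependent couplings allowed in the linear theory of Ref. [1] lie outside the present argument.

---

# SUPPLEMENTAL INFORMATION (SI)

## I. Convergence and characteristic roots

This section proves Theorem 2.

### A. Convergence

Suppose that the phase differences are bounded or that $P=0$. The orbit is then relatively compact in $\mathbb R^N/\mathbb R\mathbf 1$ or in the torus, respectively, and $V$ is analytic on that space. Since $V$ and $u$ are bounded along the orbit, Lemma 1 gives $v\in L^2(0,\infty)$.

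Integrating the node equations over $[t,t+\tau]$ and using $|\dot u|\le\bar\lambda|v|$ gives

$$|u(t)|\le C\Big(|v(t)|+|v(t+\tau)|+\int_{t-\tau}^{t+\tau}|v|\Big).\tag{S.1}$$

So $u\in L^2$. By (5), $\dot u$ and $\dot v$ are in $L^2$ and $\dot V$ is in $L^1$. Hence $u,v\to0$ and $V(\varphi(t))$ has a limit $V_\infty$.

To show that $\varphi$ itself converges we use the Łojasiewicz inequality, as in the undelayed case [12]. It states that near a critical point $p$ of an analytic function, $|V-V(p)|^\rho\le C|\nabla V|$ for some $\rho\in[1/2,1)$. The limit set of the orbit is compact and consists of critical points at level $V_\infty$. A finite cover therefore gives a single $\rho\in[1/2,1)$ with

$$|V(\varphi(t))-V_\infty|^\rho\le C|u(t)|\qquad\text{for large }t.$$

Put

$$t_k=2k\tau,\qquad a_k^2=\int_{t_{k-1}}^{t_k}(|u|^2+|v|^2),\qquad S_k=\sum_{j\ge k}a_j^2.$$

By (5), the $H^1$ norm of $(u,v)$ on $[t_k-\tau,t_k]$ is at most $Ca_k$. Thus $n(t_k)\le Ca_k$. Apply (7) with $t_0=t_k$ and $T\to\infty$, and then (S.1), to obtain

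$$S_k\le C\big(|V(\varphi(t_k))-V_\infty|+a_k^2\big).$$

Consequently $S_k^\rho\le Ca_k$ for large $k$. Whenever $S_k>0$,

$$a_k\le C\,\frac{S_k-S_{k+1}}{S_k^\rho}\le\frac{C}{1-\rho}\big(S_k^{1-\rho}-S_{k+1}^{1-\rho}\big).$$

So $\sum_ka_k<\infty$, and $v\in L^1$. Therefore $\varphi(t)$ has a limit, which is a synchronous state because $u\to0$.

### B. Characteristic roots

Write $\mathcal L=\mathcal L(\varphi^*)$ and $Q=\operatorname{diag}(Q_i)$. For $s\in[0,1]$ let

$$\Delta_s(z)=\det\big(zQ(z)+s\mathcal L\big).$$

The characteristic roots are the zeros of $\Delta_1$. Zeros with $\operatorname{Re}z\ge0$ are bounded uniformly in $s$.

Suppose $(\mathrm i\omega Q+s\mathcal L)\xi=0$ with $\omega\ne0$ real and $|\xi|=1$. Since $\xi^*\mathcal L\xi$ is real, $\sum_i\operatorname{Re}Q_i\,|\xi_i|^2=0$. Hence

$$\sum_i\Phi_i(\omega)|\xi_i|^2=|s\mathcal L\xi|^2<\Lambda^2,$$

contradicting (6). So there are no nonzero imaginary roots.

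By (6), $Q(0)$ is positive definite. Taking the Schur complement onto $\ker\mathcal L$ shows that, for $s>0$, the zero at the origin has multiplicity exactly $\dim\ker\mathcal L$. The number of zeros in the open right half-plane is thus constant for $s\in(0,1]$.

As $s\to0$, exactly $N$ zeros tend to the origin, and by 1) they include all those in the closed right half-plane. Moreover $s^{-N}\Delta_s(s\zeta)\to\det(\zeta Q(0)+\mathcal L)$ locally uniformly. This polynomial has real roots. By Sylvester's law of inertia, their signs are opposite to those of the eigenvalues of $\mathcal L$. Its zero roots are accounted for by the exact zero of $\Delta_s$, and the count follows. ∎

## II. Oscillations above the threshold

We prove Theorem 1(b). Because eigenvalues may be multiple or resonant, we use a degree argument of the kind developed for Hopf bifurcation in Ref. [13]. Zero eigenvalues cause no difficulty, since we prescribe the mean phases and choose the load afterwards.

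### A. Reduction to finitely many modes

Let $V_0$ be the potential for $P=0$, and let $\varphi^+$ maximize it. By Rellich's theorem [14], the analytic symmetric family $\mathcal L(s\varphi^+)$ has analytic eigenvalues $l_j(s)$ and an analytic orthonormal eigenbasis.

We have $l_j(0)\ge0\ge l_j(1)$, so no branch is a nonzero constant. Since $\bar\lambda>\Lambda_c>0$, there is $s_0\in(0,1)$ at which the net number of branches crossing $\Lambda_c$ is nonzero.

We seek a solution

$$\varphi(t)=s\varphi^++M^{-1/2}\xi(\omega t),$$

where $\xi\in H^1$ is real, $2\pi$-periodic and has mean zero. The Fourier modes $k\ge1$ of Eq. (2) read

$$\xi_k+\frac{1}{Z(\mathrm ik\omega)}\Big[M^{-1/2}\nabla V_0\big(s\varphi^++M^{-1/2}\xi\big)\Big]_k=0.\tag{S.2}$$

The zeroth mode is solved by taking $P$ to be the time average of $\nabla V_0(\varphi(t))$, whose entries sum to zero. It therefore suffices to find a solution $\xi\ne0$ of (S.2).

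For $\omega>0$, $Z(\mathrm i\omega)$ is nonzero and grows like $\omega^2$. So (S.2) is smooth in $\xi\in H^1$, depends continuously on $(\omega,s)$ together with its $\xi$-derivatives, and has only classical solutions. In the eigenbasis its linear part is diagonal, with entries

$$A_{jk}(\omega,s)=1+\frac{l_j(s)}{Z(\mathrm ik\omega)}.$$

Each $A_{jk}$ has isolated zeros, because $Z(\mathrm ik\omega)$ is real only at isolated $\omega$ and no $l_j$ is a nonzero constant.

Let $W(\omega)$ be the sum over $j$ of the winding numbers of $A_{j1}$ around $(\omega,s_0)$. The corresponding sum for the $A_{jk}$ is $W(k\omega)$. Near $(\omega_c,s_0)$, the imaginary part of $Z(\mathrm i\omega)+l_j(s)$ changes sign only at $\omega_c$, where the real part is $l_j(s)-\Lambda_c$, by (13). Up to sign, $W(\omega_c)$ is thus the net number of crossings, and it is nonzero.

Since $W$ vanishes for large $\omega$, there is a largest integer multiple $\omega_0$ of $\omega_c$ with $W(\omega_0)\ne0$. Then $W(k\omega_0)=0$ for all $k\ge2$.

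Only finitely many $A_{jk}$ vanish at $(\omega_0,s_0)$. Call them $A_1,\dots,A_d$, with harmonics $k_1,\dots,k_d$. Take a small closed disk $D$ around this point on which they have no other zero and the remaining entries are bounded away from zero. The implicit function theorem eliminates the remaining modes. It leaves a continuous equation $f(\beta,z)=0$ for $\beta=(\omega,s)\in D$ and small $z\in\mathbb C^d$, with

$$f_j(\beta,z)=A_j(\beta)z_j+O(|z|^2)$$

uniformly in $\beta$. Time translation makes $f$ equivariant under $z_j\mapsto e^{\mathrm ik_j\vartheta}z_j$.

### B. Counting zeros

For $\zeta$ on the unit sphere of $\mathbb C^d$ and small $r>0$, put

$$G_r(\beta,\zeta)=r^{-1}f\big(\beta,r\zeta_1^{k_1},\dots,r\zeta_d^{k_d}\big).$$

By equivariance, $G_r$ is a section of the complex rank-$d$ bundle $\bigoplus_j\mathcal O(k_j)$ over $D\times\mathbb{CP}^{d-1}$, an oriented manifold of real dimension $2d$. As $r\to0$ it converges uniformly to $G_0=(A_j(\beta)\zeta_j^{k_j})_j$, which has no zero on the boundary. For small $r$, the sections $G_r$ and $G_0$ therefore have the same signed number of zeros.

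To compute this number, deform the $A_j$ inside $D$ so that their zeros are nondegenerate and pairwise distinct. A zero of $G_0$ then consists of a zero of one $A_j$ and the $j$-th coordinate point of $\mathbb{CP}^{d-1}$. Its local degree is that of $A_j$ multiplied by $\prod_{j'\ne j}k_{j'}$. The total is

$$\Big(\prod_jk_j\Big)\sum_{k\ge1}\frac{W(k\omega_0)}{k}=\Big(\prod_jk_j\Big)W(\omega_0)\ne0.$$

Hence $G_r$ has a zero, and (S.2) has a nonzero solution. ∎

## III. Small loads and generic histories

This section proves Theorem 3.

### A. Small loads

Work in $\mathbb R^N/\mathbb R\mathbf 1$. The critical points $p$ of $V_0$ form a periodic discrete set. Choose $r$ so that the closed balls $B(p,2r)$ are disjoint. Let $\chi$ be a smooth cutoff that equals one on $B(0,r)$ and is supported in $B(0,2r)$. The function

$$U(\varphi)=V_0(\varphi)-\sum_p\chi(\varphi-p)\,P\cdot(\varphi-p)$$

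is periodic and hence bounded.

Inside the balls $B(p,r)$ we have $\nabla U=\nabla V$. Outside them, $|\nabla U-\nabla V|\le C|P|$, and $|\nabla V|$ is bounded below by a positive constant for small $P$. Thus

$$|\nabla U-\nabla V|\le C|P|\,|\nabla V|$$

everywhere, with $C$ independent of $P$.

Along any solution $u$ is bounded, and so is $v$ by 1). Let $\|\cdot\|$ be the norm in $L^2(0,T)$, and let $C'$ denote constants that may depend on the solution but not on $T$. Then

$$V(\varphi(0))-V(\varphi(T))\le C'+C|P|\,\|u\|\,\|v\|,$$

and (S.1) gives $\|u\|\le C\|v\|+C'$. Lemma 1 with $\ell=\bar\lambda$ now yields

$$(\varepsilon-C|P|)\,\|v\|^2\le C'(1+\|v\|).$$

For small $|P|$ it follows that $v\in L^2(0,\infty)$, and $u\to0$ as in Sec. I. The solution eventually stays in one ball $B(p,r)$, so Theorem 1(a) applies.

To prove generic finiteness, fix a connected subgraph $H$ with at least one edge. Consider its phases modulo rotation, restricted to the open set where no edge sine vanishes. The map from phases and weights to the net nodal flows in $H$ is a submersion into the vectors of sum zero. Indeed, its derivatives in the weights are nonzero multiples of the incidence vectors of $H$. By parametric transversality, for almost all weights its zeros in the phases are isolated, and hence countable. This holds simultaneously for the finitely many $H$.

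Given any unloaded synchronous state, delete the edges whose sine vanishes. Each remaining nontrivial component carries one of these countably many zeros, and each deleted edge has difference $0$ or $\pi$. So there are countably many states modulo $2\pi$ and rotation. They form a real algebraic set in the variables $(\cos\varphi_i,\sin\varphi_i)$ with $\varphi_1=0$, and a countable real algebraic set is finite.

### B. Generic histories

For the uniform member with $P=0$, the component of $M^{1/2}\varphi$ along $M^{1/2}\mathbf 1$ decouples. Let $E$ be the orthogonal complement of this vector, and let $S$ be the time-$\tau$ map on $X=C^1([-\tau,0],E)$. It is $C^1$ with compact derivative. Call a synchronous state *unstable* if it has a characteristic root with positive real part. We show that the histories converging to unstable states form a meagre set.

*Step 1: for a dense set of histories $q$, every $DS^n(q)$ has dense range.* The derivative of $S$ sends $\xi$ to the solution $\eta$ on $[0,\tau]$ with $\eta(0)=\xi(0)$, $\dot\eta(0)=\dot\xi(0)$ and

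$$\begin{aligned}\ddot\eta+\alpha\dot\eta&=-(\gamma\dot\xi+\mathcal L\xi)(t-\tau)&&\text{in classes I and III},\\ \ddot\eta+\alpha\dot\eta+\mathcal L\eta&=-\gamma\dot\xi(t-\tau)&&\text{in class II}.\end{aligned}$$

Here $\mathcal L$ is evaluated along the solution. Since $W^{2,1}$ is dense in $C^1$, it suffices that the triples formed by $\xi(0)$, $\dot\xi(0)$ and the right-hand side are dense in $E\times E\times L^1$.

If $\gamma>0$, any continuous right-hand side and any $\xi(0)$ are obtained by solving a first-order equation for $\xi$. The value $\dot\xi(0)$ can then be adjusted by a perturbation that vanishes at $0$ and is small in $W^{1,1}$.

If $\gamma=0$, density holds provided $\mathcal L(\varphi(t))|_E$ is invertible for almost all $t\ge-\tau$. Multiplication by $\mathcal L$ then has dense range in $L^1$, and both endpoint values can be adjusted by a perturbation small in $L^1$. To see that this proviso holds densely, consider the histories $bq$ with $b\in\mathbb R$. By the method of steps, $\det\mathcal L(\varphi(t))|_E$ is analytic in $b$ for each $t$. It is nonzero at $b=0$ because the graph is connected. By Fubini's theorem the proviso holds for almost all $b$, and so for $b$ arbitrarily close to $1$.

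Compositions of bounded operators with dense range have dense range, which completes Step 1.

*Step 2: the histories trapped near an unstable state are nowhere dense.* At such a state, split $X=X^u\oplus X^{cs}$ according to the spectrum of $DS$ outside and inside the closed unit disk. Then $X^u\ne0$. In adapted norms, $DS$ expands $X^u$ by at least $1+4\delta$ and $X^{cs}$ by at most $1+\delta$, for some $\delta>0$.

Use the maximum of these two norms, and choose a closed ball $B$ around the state on which the nonlinear remainder of $S$ is $\delta$-Lipschitz. If two orbits in $B$ differ by $\xi$ with $|\xi^u|>|\xi^{cs}|$, this inequality persists, and $|\xi^u|$ grows by at least $1+3\delta$ per step. Let $B_\infty$ be the closed set of points whose forward orbits stay in $B$. Differences of its points must therefore lie in the proper closed cone $|\xi^u|\le|\xi^{cs}|$.

If $S^{-n}(B_\infty)$ had nonempty interior, that interior would contain a history $q$ from Step 1. The range of $DS^n(q)$ would lie in the cone, a contradiction. The interiors of countably many such balls cover all unstable states, so the histories converging to them form a meagre set.

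*Step 3: identification of the limit.* On the positive real axis, $Z$ runs from $0$ to $\infty$. Every negative eigenvalue $l$ of $\mathcal L(\varphi^*)$ thus produces a positive root of $Z(z)+l$. By hypothesis, all states that are not in phase are therefore unstable. If $\sigma<0$, every solution converges by Theorem 1(a), so a residual set converges to an in-phase state.

In class I with $l>0$, every imaginary root of $Z(z)+l$ is nonzero and simple, and satisfies

$$\frac{dz}{dl}=\frac1l\Big(\frac1z+\frac1{z+\alpha}+\tau\Big)^{-1}.$$

This has positive real part, so roots cross the axis only to the right as $l$ grows. By (13), a pair crosses at $l=\Lambda_c$. If $\sigma>0$, the in-phase states are therefore unstable as well, and only a meagre set of histories converges. ∎
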